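# THE OPTIMAL RATE OF ITERATION FOR A LEAST SQUARES PROBLEM OVER A GIVEN CONVEX SET

Claude

*Autonomous unpublished manuscript*

A least squares problem over a fixed bounded closed convex subset $C$ of an infinite-dimensional Hilbert space is studied. Methods are deterministic, and only their products with the operator and its adjoint are counted. For every such $C$, the optimal exponent of the worst-case objective error is determined in terms of how often $C$ can be divided by slabs. If the entropy numbers of $C$ are of order $n^{-s}$ with $s>1/2$, then the optimal error over operators with singular values at most $j^{-r}$ is of exact order $n^{-2(1+r+s)}$. Conversely, for $s>1/2$ this rate forces the entropy numbers to be $O(n^{-s})$; for $s\le 1/2$ it does not. With $r=0$, the same results hold for general smooth convex objectives.

## 1. Introduction

Let $C$ be a nonempty bounded closed convex subset of a real infinite-dimensional Hilbert space $H$. We are concerned with the problem

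$$
f^*:=\min_{x\in C}f(x),\qquad f(x):=\frac12\|Ax-b\|^2, \tag{1.1}
$$

in which $A$ is a bounded linear operator on $H$ and $b\in H$.

Reich and Xu [20] constructed an iteration that converges strongly to the Tikhonov regularized solution of (1.1), without estimating its speed. Accelerated projected gradient methods have objective error $O(n^{-2})$ for every bounded $C$, and this is optimal for a ball (see [1, 16]). The constraint sets used for ill-posed problems, however, are often much smaller than a ball. (Sets of monotone or convex functions are classical examples; see [24], and [3] for general background.) We ask how fast (1.1) can be solved on a *given* set $C$.

A *method* is deterministic and knows $C$ and $b$. In one *step*, it applies $A$ to a vector of its choice and then $A^*$ to a vector of its choice. All other computations, including those involving $C$, are free. For $r\ge0$, let $\mathcal A_r$ be the class of operators whose singular values (approximation numbers) satisfy $\sigma_j(A)\le j^{-r}$ for all $j\geq1$. In particular, $\mathcal A_0$ consists of all operators of norm at most one. Put

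$$
E_n^r(C):=\inf\ \sup_{A\in\mathcal A_r,\ b\in H}\ \bigl(f(x_n)-f^*\bigr), \tag{1.2}
$$

where the infimum is over methods that return a point $x_n\in C$ after at most $n$ steps.

Two sequences will measure the size of $C$. The *entropy number* $e_n(C)$ is the infimum of the radii for which $2^n$ balls cover $C$. To define the second sequence, call every nonempty set $(0,\delta)$-*divisible*. Call $K$ $(n,\delta)$-*divisible* if, for some unit vector $u$ and some real $q$, both sets

$$
\{x\in K:\langle u,x\rangle\le q\},\qquad \{x\in K:\langle u,x\rangle\ge q+\delta\} \tag{1.3}
$$

are $(n-1,\delta)$-divisible. Let $\delta_n(C)$ be the supremum of the $\delta>0$ for which $C$ is $(n,\delta)$-divisible, or zero if there are none. (This sequence is the inverse of the sequential fat-shattering dimension of [19].)

We first study how to choose centers for $C$, then use the centers in an iterative algorithm, and finally prove lower bounds. The outcome is that, for every $C$ and every $r\geq0$,

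$$
\sup\{p:E_n^r(C)=O(n^{-p})\}=1+2r+2\sup\{a:\delta_n(C)=O(n^{-a})\}. \tag{1.4}
$$

If $e_n(C)\asymp n^{-s}$ with $s>1/2$, we obtain the exact order $E_n^r(C)\asymp n^{-2(1+r+s)}$.

After rescaling, we assume throughout that $C$ lies in the closed unit ball $B$. The letter $c$ denotes positive constants which may depend on $C$ and on fixed exponents, but not on $A$, $b$, or the running indices.

## 2. Centers for $C$

A *rule* assigns a point $z(u_1,\dots,u_t)\in H$, called the center, to every finite, possibly empty, list of unit vectors. Write $z_t=z(u_1,\dots,u_{t-1})$. We speak of a $(k,\gamma)$-*rule* if there are no $x\in C$ and unit vectors $u_1,\dots,u_k$ such that

$$
\langle u_t,x-z_t\rangle\ge\gamma,\qquad 1\le t\le k. \tag{2.1}
$$

Let $\gamma_k$ be the infimum of the $\gamma>0$ for which a $(k,\gamma)$-rule exists. This sequence is nonincreasing.

For $z_t=k^{-1/2}(u_1+\dots+u_{t-1})$, expanding $\|x-z_{t+1}\|^2$ and summing gives

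$$
\sum_{t=1}^k\langle u_t,x-z_t\rangle\le\sqrt k,\qquad x\in B. \tag{2.2}
$$

On the other hand, any center is at distance at least $\delta/2$ from one of the two half-spaces in (1.3). Consequently,

$$
\tfrac12\delta_k(C)\le\gamma_k\le k^{-1/2}. \tag{2.3}
$$

This section gives two better upper bounds. Lemma 2.1 collects known facts: see [12] for (i), [22] and the Gaussian shift formula for (ii), and the concentration and Dudley inequalities in [9] for (iii). We write $N(L,t)$ for the least number of balls of radius $t$ covering $L$, and $G$ for a standard Gaussian vector in a finite-dimensional space.

**LEMMA 2.1.** (i) *A half-space whose boundary contains the centroid of a log-concave probability density has probability between $1/e$ and $1-1/e$. A log-concave probability density on $\mathbb R$ with variance $\tau^2$ is bounded by $1/\tau$.*

(ii) *If $u_1,\dots,u_k$ are unit vectors and $Z=\{y:|\langle u_t,y\rangle|\le2,\ t\le k\}$, then $\mathbb P(G\in h+Z)\ge e^{-\|h\|^2/2}\,0.95^k$ for every $h$.*

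(iii) *If $\emptyset\neq L\subset\rho B$ and $\tau>0$, then*

$$
\log\mathbb E\exp\Bigl(\frac1\tau\sup_{x\in L}\langle G,x\rangle\Bigr)\le\frac{\rho^2}{2\tau^2}+\frac c\tau\int_0^\rho\sqrt{\log N(L,t)}\,dt .
$$

**LEMMA 2.2.** *If $e_n(C)=O(n^{-s})$ with $s>1/2$, then $\gamma_k=O(k^{-s-1/2})$.*

*Proof.* Fix $n\geq1$. Choose a $\rho$-net $Y\subset C$ of at most $2^n$ points, where $\rho=cn^{-s}$. Put $K=\operatorname{conv}Y$ and $\tau=\rho/\sqrt n$. On a subspace $F\supset K$ of finite dimension $d$, let $\nu$ be the finite log-concave measure with density

$$
(2\pi\tau^2)^{-d/2}\exp\bigl(-\operatorname{dist}(y,K)^2/(2\tau^2)\bigr). \tag{2.4}
$$

Enlarging $F$ replaces $\nu$ by its product with a centered Gaussian probability measure. Thus the mass and centroid of an intersection of half-spaces do not depend on $F$, provided that $F$ contains their normals. Define $z_t$ to be the centroid of $\nu$ restricted to

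$$
P_{t-1}:=\{y:\langle u_i,y-z_i\rangle\ge0,\ i<t\}.
$$

By Lemma 2.1(i), these sets have positive mass and

$$
\nu(P_k)\le0.64^k\,\nu(F). \tag{2.5}
$$

The sets $K_p=K\cap(p+\rho B)$, $p\in Y$, cover $K$. Substituting $y=p+\tau G$ in the integral belonging to $K_p$, we find that

$$
\nu(F)\le\sum_{p\in Y}\mathbb E\exp\sup_{x\in K_p-p}\Bigl(\frac{\langle G,x\rangle}{\tau}-\frac{\|x\|^2}{2\tau^2}\Bigr)\le e^{cn}. \tag{2.6}
$$

The last inequality follows from Lemma 2.1(iii). Indeed, $\log N(K_p,t)\le ct^{-1/s}$ for $t\le\rho$, and since $s>1/2$, the integral there is at most $c\rho\sqrt n$.

Now suppose that (2.1) holds with $\gamma=2\tau$. Take $F$ to contain $x$ and all the $u_t$. Then $x+\tau Z\subset P_k$. Choose $p\in Y$ with $\|x-p\|\le\rho$. Since $\nu$ dominates the law of $p+\tau G$, Lemma 2.1(ii) gives $\nu(P_k)\ge e^{-n/2}\,0.95^k$. Comparison with (2.5) and (2.6) yields $k\le cn$. Hence $\gamma_k\le2\tau$ whenever $k>cn$, which proves the lemma. $\square$

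**LEMMA 2.3.** *If $\delta_n(C)=O(n^{-a})$ with $0<a<1$, then $\gamma_k=O\bigl((k^{-1}\log k)^a\bigr)$.*

*Proof.* Fix $k$ and $0<\gamma<\gamma_k$. There are three steps.

(1) We construct a small family of predictors for the values $\langle u,x\rangle$. Let $0<\delta\le1$. For nonempty $K\subset C$, let $D(K)$ be the largest $n$ for which $K$ is $(n,\delta)$-divisible. Then $D(C)\le c\delta^{-1/a}$.

Given a unit vector $u$, divide $K$ into the cells $K_j=\{x\in K:j\delta\le\langle u,x\rangle<(j+1)\delta\}$. Two nonadjacent cells cannot both have depth $D(K)$. Hence there is a number $m(K,u)$ within $\delta$ of every value of $\langle u,\cdot\rangle$ on the cells of that depth.

A *predictor* reads $2k$ unit vectors in succession, starting with $K=C$. It is specified by at most $D(C)$ exceptional times, with one cell index $j$ for each. At an ordinary time it outputs $m(K,u)$, or zero if $K$ is empty. At an exceptional time it outputs $j\delta$ and replaces $K$ by $K_j$. Only indices of intervals meeting $[-1,1]$ are needed, so there are at most $(9k/\delta)^{D(C)}$ predictors.

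For every input sequence and every $x\in C$, some predictor approximates all the values $\langle u,x\rangle$ within $\delta$. To obtain it, declare a time exceptional exactly when the cell containing $x$ has smaller depth than the current $K$, and use that cell.

(2) We construct a random sequence of cuts. Call a subset of $C$ $0$-*hard* if it is nonempty. Call $K$ $j$-*hard* if for every $z$ there is a unit vector $u$ such that $\{x\in K:\langle u,x-z\rangle\ge\gamma\}$ is $(j-1)$-hard. The set $C$ is $k$-hard, for otherwise the definition would furnish a $(k,\gamma)$-rule.

Let $K$ be $j$-hard, with $j\geq1$. Keeping $K$ fixed, apply the definition successively to the centers in (2.2), with $k$ replaced there by an integer at least $4/\gamma^2$. Record each pair $(u,q)$, where $q=\langle u,z\rangle+\gamma$. For each recorded pair, the set $K\cap\{\langle u,\cdot\rangle\ge q\}$ is $(j-1)$-hard; in particular, $q\le1$. By (2.2), a uniformly chosen pair satisfies

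$$
\mathbb E\,(q-\langle u,x\rangle)\ge\gamma/2\qquad\text{for every }x\in B. \tag{2.7}
$$

Starting from $C$, perform $k$ rounds. In each round, draw two independent pairs from the distribution attached to the current set, select one by a fair coin, and cut the set with it. Choose a point $X$ of the final set as a function of the selected pairs only.

Let $(u_t',q_t')$ be the unselected pair in round $t$, and put $\xi_t=q_t'-\langle u_t',X\rangle\le2$. Conditionally on all selected pairs, $(u_t',q_t')$ still has the distribution from which it was drawn. Thus $\mathbb E\xi_t\ge\gamma/2$ by (2.7). With $N_\alpha=\#\{t:\xi_t>\alpha\}$, it follows that

$$
\frac{k\gamma}{4}\le\int_{\gamma/4}^2\mathbb EN_\alpha\,d\alpha. \tag{2.8}
$$

(3) Feed the $2k$ drawn vectors, in the order drawn, to the predictors of step (1) with $\delta=\alpha/2$. Say that a predictor *flags* $(u,q)$ if its output is less than $q-\alpha/2$. A predictor that approximates the values at $X$ flags no selected pair, but flags every unselected pair with $\xi_t>\alpha$.

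For a fixed predictor, the flags of a round are determined before the coin is tossed. The probability that it flags in at least $j$ rounds without ever flagging a selected pair is therefore at most $2^{-j}$. A union bound gives

$$
\mathbb EN_\alpha\le2+D(C)\log_2(18k/\alpha)\le c\,\alpha^{-1/a}\log(2k/\gamma).
$$

Since $1/a>1$, (2.8) implies $k\le c\gamma^{-1/a}\log(2k/\gamma)$. Hence either $\gamma\le1/k$ or $\gamma\le c(k^{-1}\log 2k)^a$. $\square$

*Remark 2.4.* Lemma 2.2 applies the center of gravity method [17] to the measure whose mass is the Wills functional; see Mourtada [15] for the relation of that functional to entropy. The predictors and the symmetrization in Lemma 2.3 are standard tools of online learning [19], and an integral bound of the same type is due to Daskalakis and Golowich [2]. Shattering was related to the complexity of Lipschitz minimization in [23] and, in its sequential form, in the preprint [13], which we cite from memory. No novelty is claimed for the idea of Lemma 2.3.

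## 3. Iterative algorithm

For a finite-dimensional subspace $V$, define

$$
f_V(x):=f(x)-\frac12\operatorname{dist}(Ax,AV)^2=\frac12\|b\|^2-\langle A^*b,x\rangle+\frac12\|P_{AV}Ax\|^2, \tag{3.1}
$$

where $P$ denotes the nearest point projection. This is a convex minorant of $f$ which agrees with $f$ on $V$ and increases with $V$. Since

$$
\|P_{AV}Ax\|^2=\max_{v\in V}\langle A^*Av,2x-v\rangle,
$$

it is known once $A^*b$ and the restriction of $A^*A$ to $V$ are known. Adjoining a vector to $V$ costs one step.

For each $k$, fix $g_k\in(\gamma_k,\gamma_k+2^{-k}]$ and a $(k,g_k)$-rule. To begin, compute $A^*b$, let $x$ minimize $f_{\{0\}}$ over $C$, and put $V=\operatorname{span}\{x\}$ and $\Delta=1$.

The algorithm proceeds in *stages*. A stage fixes the level $\ell=f(x)-\Delta/2$ and runs *trials* with $k=2,4,8,\dots$. A trial starts with an empty list of unit vectors and performs at most $3k$ of the following *rounds*.

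- (a) Adjoin to $V$ the center $z$ that the $(k,g_k)$-rule assigns to the current list. Put $K=\{y\in C:f_V(y)\le\ell\}$. If $K$ is empty, end the stage. Otherwise, let $y=P_Kz$.
- (b) If $\|y-z\|>g_k$, append $(y-z)/\|y-z\|$ to the list.
- (c) If $\|y-z\|\le g_k$, adjoin $y$ to $V$ and replace $x$ by a minimizer of $f$ on the segment $[x,y]$. If now $f(x)\le\ell+\Delta/4$, end the stage.

At the end of a stage, $\Delta$ is replaced by $3\Delta/4$. We denote by $x_n$ the current point after $n$ steps. The algorithm does not use $r$.

*Remark 3.1.* The stages follow the pattern of accelerated level methods (see Lan [8]). Loginov et al. [11] recently used such a method, with Steiner points as centers, on polytopes contained in an $\ell_1$ ball. The function (3.1) is a Nyström approximation. Low-rank approximation has been used to exploit spectral decay by Liu et al. [10] and by Zhao, Frangella, and Udell [25]. The corresponding acceleration of conjugate gradients is classical [3].

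**THEOREM 3.2.** *Assume that $\gamma_k=O(k^{-a})$ for some $a>0$, and let $r\ge0$. Then, uniformly in $A\in\mathcal A_r$ and $b\in H$,*

$$
f(x_n)-f^*=O(n^{-1-2r-2a}). \tag{3.2}
$$

*Proof.* The argument has five steps.

(1) The inequality $f(x)-f^*\le\Delta$ always holds. Initially, $f(x)-f^*\le\frac12\|Ax\|^2\le1$. The value $f(x)$ never increases. If a stage ends in (a), then $f^*>\ell$, and the error is at most $\Delta/2$. If it ends in (c), then $f^*\ge\ell-\Delta/2$ shows that the error is at most $3\Delta/4$.

(2) A trial has fewer than $k$ rounds of type (b). Indeed, the vector $u$ appended in such a round satisfies $\langle u,p-z\rangle>g_k$ for all $p\in K$. The sets $K$ decrease during the stage. After $k$ such rounds, any point of the last set would contradict the defining property of the rule.

(3) In a round of type (c), let $V$ be the subspace just before $y$ is adjoined, and put

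$$
h=y-P_Vy,\qquad \rho=\operatorname{dist}(Ah,AV).
$$

Since $z\in V$, we have $\|h\|\le g_k$. Each $h$ belongs to all later subspaces, so the vectors $h$ from different rounds are orthogonal.

For any $k$ of these rounds, the product of the numbers $\rho$ is at most the volume of the parallelepiped spanned by the vectors $Ah$. It is therefore at most

$$
\sigma_1(A)\cdots\sigma_k(A)\,g_k^k\le(k!)^{-r}g_k^k\le\bar\rho^{\,k},\qquad \bar\rho:=(e/k)^rg_k. \tag{3.3}
$$

Thus fewer than $k$ rounds of the trial have $\rho>\bar\rho$.

(4) Suppose that a trial does not end the stage. By steps (2) and (3), it has at least $k$ rounds of type (c) with $\rho\le\bar\rho$. In each of them, $x\in V$ and the convexity of $f_V$ give

$$
f\bigl((1-\tau)x+\tau y\bigr)\le(1-\tau)f(x)+\tau\ell+\tfrac12\tau^2\bar\rho^{\,2},\qquad0\le\tau\le1. \tag{3.4}
$$

Take $\tau=2/k$. Since $f(x)>\ell+\Delta/4$ throughout the trial, each such round lowers $f(x)$ by at least $\Delta/(2k)-2\bar\rho^{\,2}/k^2$. The total decrease is less than $\Delta/4$. Hence

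$$
\Delta<8\bar\rho^{\,2}/k\le ck^{-p},\qquad p:=1+2r+2a. \tag{3.5}
$$

(5) A trial costs at most $6k$ steps. By (3.5), a stage costs at most $c\Delta^{-1/p}$ steps. Summing a geometric series gives a bound of the same form for all stages up to and including the current one. Together with step (1), this proves (3.2). $\square$

*Remark 3.3.* Nothing in the proof changes if $\frac12\varepsilon\|x\|^2$ is added to both $f$ and $f_V$. If $x_\varepsilon$ is the regularized solution, strong convexity then gives $\|x_n-x_\varepsilon\|^2\le c/(\varepsilon n^p)$. Use $\varepsilon=\varepsilon_n$ in the run of length $n$, where $\varepsilon_n\to0$ and $n^p\varepsilon_n\to\infty$. By [20, Theorem 2.1], the resulting points converge strongly to the minimum norm solution of (1.1).

## 4. Lower bounds

Call a subset $K$ of a Hilbert space $(n,\gamma)$-*evasive* if there is a strategy with the following properties. Arbitrary vectors $v_1,\dots,v_n$ are presented in succession, each possibly depending on the earlier answers. The strategy answers $v_t$ with a number $q_t\ge\gamma$ and a unit vector $u_t$ orthogonal to $v_1,\dots,v_t,u_1,\dots,u_{t-1}$. At the end, some $x\in K$ satisfies

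$$
|\langle u_t,x\rangle-q_t|\le\frac{\gamma}{4n},\qquad1\le t\le n. \tag{4.1}
$$

Lemma 4.1 adapts the classical resisting construction for linear equations [16, 17] to an evasive set. Lemmas 4.2 and 4.3 derive evasiveness from divisibility and from volume. Lemma 4.4 quotes two results of convex geometry. These are used in Lemma 4.5, whose dyadic decomposition follows an idea of Milman and Pisier [14].

**LEMMA 4.1.** *Let $T$ be a linear operator from $H$ into a Hilbert space, with $\|T\|\le1$. If $T(C)$ is $(n,\gamma)$-evasive, then*

$$
E_{n-1}^r(C)\ge\tfrac3{32}\gamma^2n^{-1-2r}. \tag{4.2}
$$

*Proof.* Put $\lambda=n^{-r}/2$, fix a unit vector $w_1$, and give the method $b=\lambda\gamma w_1$. Let $v_t$ and $y_t$ be the vectors to which it applies $A$ and $A^*$ in step $t$, and let $v_n$ be its output.

Present $Tv_t$ to the strategy, and put $\ell_t=(\gamma/q_t)T^*u_t$ and $\ell_0=0$. After $y_t$ is chosen, take a unit vector $w_{t+1}$ orthogonal to $w_1,\dots,w_t,y_1,\dots,y_t$. The operator will be

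$$
Ax=\lambda\sum_{t=1}^n\langle\ell_t-\ell_{t-1},x\rangle w_t. \tag{4.3}
$$

Only the first $t$ summands contribute to $Av_t$ and $A^*y_t$. Hence all products can be supplied when requested, consistently with (4.3). The map $x\mapsto(\langle\ell_t,x\rangle)_{t\le n}$ has norm at most one. Thus $A$ has rank at most $n$ and norm at most $n^{-r}$, so $A\in\mathcal A_r$.

Since $\langle\ell_n,v_n\rangle=0$, we have $\langle Av_n-b,\sum_tw_t\rangle=-\lambda\gamma$. Therefore $\|Av_n-b\|\ge\lambda\gamma/\sqrt n$. By (4.1), some $x\in C$ satisfies $|\langle\ell_t,x\rangle-\gamma|\le\gamma/(4n)$ for $1\le t\le n$. For this point, $\|Ax-b\|\le\lambda\gamma/(2\sqrt n)$. Inequality (4.2) follows. $\square$

**LEMMA 4.2.** *There is an absolute constant $c_0$ with the following property. If $C$ is $(N,\delta)$-divisible, $0<\delta\le1$, and $N>c_0n\log(2n/\delta)$, then $C$ is $(n,\delta/4)$-evasive.*

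*Proof.* The successive divisions form a binary tree of depth $N$. Choose one point of $C$ for each leaf. We maintain a node, of depth $h$, and a nonempty set $\Lambda$ of chosen points below it. Its *density* is $|\Lambda|2^{h-N}\le1$. We start at the root, with density one.

Put $\eta=\delta/(16n)$ and $M=\lceil2/\eta\rceil$. To *fix* a unit vector $v$ means to pass to a largest subset of $\Lambda$ on which $\langle v,\cdot\rangle$ varies by at most $\eta$. This divides the density by at most $M$. Let $V$ be the span of the vectors presented or answered so far. Whenever $V$ grows, we extend its orthonormal basis and fix the new basis vector. This happens at most $2n$ times, and so

$$
\operatorname{diam}P_V\Lambda\le\eta\sqrt{2n}\le\delta/2. \tag{4.4}
$$

On receiving $v_t$, first update $V$. As long as one child of the current node contains more than two thirds of $\Lambda$, move to that child and discard the other points. Each such move multiplies the density by at least $4/3$.

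Suppose that we arrive at a node whose children contain parts $\Lambda_-$ and $\Lambda_+$, each comprising at least one third of $\Lambda$. If $g$ is the unit normal of this division, then (4.4) gives

$$
\langle g-P_Vg,x_+-x_-\rangle\ge\delta/2,\qquad x_\pm\in\Lambda_\pm.
$$

The same inequality holds for the normalization $u$ of $g-P_Vg$. Hence either $\langle u,\cdot\rangle\ge\delta/4$ on $\Lambda_+$, or $\langle-u,\cdot\rangle\ge\delta/4$ on $\Lambda_-$. Move to the corresponding child and take $u_t=\pm u$. This move multiplies the density by at least $2/3$. Add $u_t$ to $V$, fix it, and let $q_t$ be the value of $\langle u_t,\cdot\rangle$ at any remaining point.

If $m$ moves of the first kind have been made, then $(4/3)^m(2/3)^nM^{-2n}\le1$. The depth reached is therefore at most $m+n\le c_0n\log(2n/\delta)<N$. Thus the procedure never runs into a leaf. Every point remaining at the end satisfies (4.1). $\square$

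**LEMMA 4.3.** *For each $\theta\in(0,1]$ there is $c_\theta>0$ such that the following holds. Let $d=8n$, and let $K\subset\mathbb R^d$ be a convex body of volume at least $(\theta\omega)^d$, contained in a ball of radius $\omega\sqrt d$. Then $K$ is both $(n,c_\theta\omega)$-evasive and $(n,c_\theta\omega)$-divisible.*

*Proof.* We may take $\omega=1$. Call an affine section $L$ of $K$ of codimension $t$ *large* if $\operatorname{vol}_{d-t}L\ge\theta^d32^{-t}$. In particular, $K$ is large.

Let $L$ be large, with $t<n$, and let at most $n$ vectors be given. We claim that there is a unit vector $u$, parallel to $L$ and orthogonal to the given vectors, such that two sections $L\cap\{\langle u,\cdot\rangle=q_\pm\}$ are large and $q_+-q_-\ge2c_\theta$.

Let $\lambda_1\ge\dots\ge\lambda_{d-t}$ be the eigenvalues of the covariance of the uniform distribution on $L$. Their sum is at most $d$. Hence

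$$
\lambda_{2n}\le4,\qquad\lambda_1\cdots\lambda_{4n}\le2^{4n}.
$$

Since a Gaussian maximizes differential entropy for a given covariance,

$$
\lambda_1\cdots\lambda_{d-t}\ge(2\pi e)^{-(d-t)}(\operatorname{vol}_{d-t}L)^2\ge(2\pi e)^{-d}(\theta/32)^{2d}.
$$

At least $3n$ eigenvalues follow $\lambda_{4n}$. Consequently, $\lambda_{4n}$ is bounded below by a positive number depending only on $\theta$.

Choose a unit vector $u$ orthogonal to the given vectors in the span of the eigenvectors numbered $2n,\dots,4n$. The density $\phi$ of $\langle u,\cdot\rangle$ on $L$ is log-concave, with variance $\tau^2\in[\lambda_{4n},4]$. By Chebyshev's inequality, an interval of length $4\tau$ has probability at least $3/4$. Thus $\{\phi\ge1/(16\tau)\}$ has probability at least $1/2$. By Lemma 2.1(i), its length is at least $\tau/2$. It therefore contains two points $q_\pm$ at distance at least $\tau/4$. At these points $\phi\ge1/32$, so both sections are large. This proves the claim.

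Repeatedly retaining both sections proves divisibility. For evasiveness, retain a section with $|q_\pm|\ge c_\theta$, changing the sign of $u$ if necessary. Each new normal is parallel to the preceding section, and hence orthogonal to the earlier normals. Any point of the last section satisfies (4.1) with zero error. $\square$

**LEMMA 4.4** (see [18, Chapter 7] and [21]). (i) *For every $\alpha>1/2$ there is $c_\alpha$ such that each origin-symmetric convex body $D\subset\mathbb R^d$ admits a centered ellipsoid $\mathcal E$ with the following property. For every $t\ge1$, at most $\exp(c_\alpha dt^{-1/\alpha})$ translates of $t\mathcal E$ cover $D$, and at most that many translates of $tD$ cover $\mathcal E$.*

(ii) *Every convex body $K\subset\mathbb R^d$ satisfies $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$.*

**LEMMA 4.5.** *Let $s>1/2$ and $r\ge0$, and put*

$$
\beta_n=\min\bigl\{\delta_n(C),\,(n^{1+2r}E_{n-1}^r(C))^{1/2}\bigr\},\qquad\Theta_j=2^{j(s+1/2)}\beta_{2^j}.
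$$

*There are $\kappa>0$ and a positive integer $M$ such that*

$$
2^{ms}e_{M2^m}(C)\le c\Bigl(2^{-m}+\sum_{j\ge0}2^{-\kappa|j-m|}\Theta_j\Bigr),\qquad m\ge0. \tag{4.5}
$$

*Proof.* Fix $1/2<\alpha<\alpha'<s$.

(1) Let $K$ be the orthogonal projection of $C$ onto a subspace of dimension $2d$, where $d=8\cdot2^j$. We find a $d$-dimensional subspace $F$ of it and a number $0\le\mu_j\le c2^{-js}\Theta_j$ such that $K_j=(I-P_F)K$ satisfies

$$
\log N(K_j,t\mu_j)\le
\begin{cases}
c2^jt^{-1/\alpha},&t\ge1,\\
c2^j\log(3/t),&0<t<1.
\end{cases} \tag{4.6}
$$

If $K-K$ has dimension at most $d$, take $F\supset K-K$ and $\mu_j=0$. Otherwise, apply Lemma 4.4(i) to $K-K$ in its span. Let $F$ be spanned by the $d$ longest axes of $\mathcal E$, and let $\mu_j$ be its $d$th largest semiaxis. Since $(I-P_F)\mathcal E\subset\mu_jB$, the first estimate in (4.6) holds. The second follows by subdividing the balls obtained for $t=1$.

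To bound $\mu_j$, let $T$ be $P_F$ followed by the diagonal map that shortens each of the $d$ longest semiaxes to $\mu_j$. Then $\|T\|\le1$, and $T\mathcal E$ is a ball of radius $\mu_j$ in $F$. By Lemma 4.4, $T(C)=T(K)$ is covered by at most $e^{2c_\alpha d}$ translates of this ball, and

$$
\operatorname{vol}T(C)\ge4^{-d}e^{-2c_\alpha d}\operatorname{vol}T\mathcal E\ge4^{-d}e^{-2c_\alpha d}(\mu_j/\sqrt d)^d.
$$

The intersection of $T(C)$ with one of these balls therefore satisfies Lemma 4.3, with $\omega=\mu_j/\sqrt d$ and $\theta=e^{-4c_\alpha}/4$.

Evasiveness and divisibility pass to supersets. Divisibility also passes from $T(C)$ to $C$, because taking a preimage under $T$ does not decrease the width of a slab. Together with Lemma 4.1, this gives $\mu_j/\sqrt d\le c\beta_{2^j}$, as required.

(2) Apply step (1) again to $P_FC$, and continue until the dimension is eight. We obtain

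$$
K\subset K_*+\sum_jK_j,
$$

where the sum is finite and $K_*$ lies in an eight-dimensional unit ball.

Cover $K_j$ using (4.6), with $t_j=2^{\alpha'(j-m)}$ if $j\ge m$ and $t_j=2^{-(s+1)(m-j)}$ if $j<m$. Cover $K_*$ by balls of radius $2^{-(s+1)m}$. The logarithm of the number of balls in the resulting cover of $K$ is at most

$$
c(m+1)+c\sum_{j<m}2^j(m-j+1)+c2^m\sum_{j\ge m}2^{(1-\alpha'/\alpha)(j-m)}\le c2^m.
$$

Their radius is $2^{-(s+1)m}+\sum_jt_j\mu_j$. With $\kappa=\min\{1,s-\alpha'\}$, this is at most $2^{-ms}$ times the right-hand side of (4.5). Call the latter bound $\rho$.

(3) These estimates do not depend on the initial dimension, and every finite subset of $C$ lies in some such $K$. Hence every subset of $C$ with mutual distances greater than $2\rho$ has at most $e^{c2^m}$ points. A maximal such subset is a $2\rho$-net of $C$, and (4.5) follows. $\square$

## 5. Optimal rates

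The preceding estimates combine to give our principal result.

**THEOREM 5.1.** *Let $C$ be a nonempty bounded closed convex subset of $H$, let $r\ge0$, and let $E_n^r(C)$ be the deterministic minimax error (1.2).*

(i) *The number $a(C):=\sup\{a:\delta_n(C)=O(n^{-a})\}$ belongs to $[1/2,\infty]$, and*

$$
\sup\{p:E_n^r(C)=O(n^{-p})\}=1+2r+2a(C). \tag{5.1}
$$

(ii) *For $s>1/2$, the following three statements are equivalent:*

$$
e_n(C)=O(n^{-s}),\qquad\delta_n(C)=O(n^{-s-1/2}),\qquad E_n^r(C)=O(n^{-2(1+r+s)}). \tag{5.2}
$$

(iii) *If $e_n(C)\asymp n^{-s}$ with $s>1/2$, then $E_n^r(C)\asymp n^{-2(1+r+s)}$.*

*All the upper bounds on the error are attained by the algorithm of Section 3.*

*Proof.* (1) We begin with (ii). By Lemma 2.2, the first statement in (5.2) implies $\gamma_k=O(k^{-s-1/2})$. The second then follows from (2.3), and the third from Theorem 3.2. Conversely, either of the last two statements makes $\{\Theta_j\}$ bounded. Inequality (4.5) and the monotonicity of $e_n(C)$ then give the first.

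(2) Under the assumption of (iii), $\{\Theta_j\}$ is bounded and the left-hand side of (4.5) is bounded away from zero. The terms with $|j-m|>J$ contribute at most $c2^{-\kappa J}$ to its right-hand side. Hence there are $J$ and $\vartheta>0$ such that, for every large $m$, some $j$ with $|j-m|\le J$ has $\Theta_j\ge\vartheta$. For this $j$,

$$
E_{2^j-1}^r(C)\ge\vartheta^2\,2^{-2j(1+r+s)}.
$$

Given a large $n$, take $m=\lceil\log_2(n+1)\rceil+J$. Since $E_n^r(C)$ is nonincreasing, (iii) follows.

(3) By (2.3), $a(C)\ge1/2$. Let $0<a<a(C)$. If $a(C)\le1$, apply Lemma 2.3 with an exponent between $a$ and $a(C)$. If $a(C)>1$, apply (ii) and Lemma 2.2 with $\max\{a,1\}<s+1/2<a(C)$. In either case, $\gamma_k=O(k^{-a})$. Theorem 3.2 now shows that the left-hand side of (5.1) is at least the right-hand side.

(4) Finally, suppose that $E_n^r(C)=O(n^{-1-2r-2a})$ for some $a>0$, and let $0<a'<a$. If $N$ is large and $\delta_N(C)>N^{-a'}$, then Lemma 4.2 applies with $\delta=N^{-a'}$ and an integer $n\asymp N/\log N$. Lemma 4.1 gives

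$$
N^{-2a'}\le c(N/\log N)^{-2a},
$$

which is impossible for large $N$. Thus $a(C)\ge a'$. Letting $a'\uparrow a$ completes the proof of (5.1). $\square$

*Remark 5.2.* For $0<s\le1/2$, the third statement in (5.2) does not imply the first. Let $C$ be the unit ball of $\ell_1$, regarded as a subset of $\ell_2$. It is not compact, but $E_n^r(C)=O(n^{-3-2r})$. (No novelty is claimed for this rate when $r=0$; compare [11].)

To see this, put $g_k=2/k$ and modify the rounds as follows. Omit the centers and take $y\in K$ nearest to $V$. Put $h=y-P_Vy$. If $\|h\|\le g_k$, perform the update in (c). Otherwise, append $u=h/\|h\|$ to the list. This vector is orthogonal to $V$ and satisfies $\langle u,\cdot\rangle>g_k$ on $K$. Adjoin $u$ to $V$, together with every coordinate vector at which the sum $S$ of the list has modulus at least one.

Later members of the list vanish at these coordinates. After $t$ vectors have been appended, we therefore have $\|S\|_\infty\le2$ and $\|S\|_2^2=t$. At most $t$ coordinate vectors have been adjoined, and $tg_k<\langle S,y\rangle\le2$, so $t<k$. The proof of Theorem 3.2 now applies with $a=1$.

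Smooth convex minimization over domains that do not match the norm of smoothness was studied by Guzmán and Nemirovski [7], and its complexity on $\ell_p$ balls was posed as a problem in [6]. For smoothness in the Hilbert norm, we obtain the optimal exponent on every bounded domain.

**COROLLARY 5.3.** *Replace $f$ in (1.2) by an arbitrary convex function $\varphi$ on $H$ with a $1$-Lipschitz gradient, and let a step be one evaluation of $\varphi$ and $\nabla\varphi$ at any point of $H$. Then assertions (i)–(iii) of Theorem 5.1 hold for the resulting deterministic minimax error, with $r=0$.*

*Proof.* One step in the original sense evaluates $f$ and $\nabla f$, so the new minimax error is at least $E_n^0(C)$. It remains to extend Theorem 3.2.

Start from a minimizer over $C$ of the linearization of $\varphi$ at zero. Begin each trial with $K=C$ and $\tau=2/k$. In (a), put $w=(1-\tau)x+\tau z$ and intersect $K$ with

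$$
\{y:\varphi(w)+\langle\nabla\varphi(w),y-w\rangle\le\ell\}.
$$

In (c), replace $x$ by $x^+=(1-\tau)x+\tau y$ if this lowers $\varphi$. Since $x^+-w=\tau(y-z)$, smoothness and convexity give

$$
\varphi(x^+)\le(1-\tau)\varphi(x)+\tau\ell+\tfrac12\tau^2g_k^2.
$$

This replaces (3.4), and steps (1), (2), (4), and (5) of that proof apply with $\bar\rho=g_k$. $\square$

**COROLLARY 5.4.** *Let $H=L^2(0,1)$ and $r\geq0$. For the set of nondecreasing functions with values in $[0,1]$, we have $E_n^r\asymp n^{-4-2r}$. For the set of convex functions with values in $[0,1]$, we have $E_n^r\asymp n^{-6-2r}$.*

*Proof.* These sets are closed and convex, and their entropy numbers are of order $n^{-1}$ and $n^{-2}$, respectively [4, 5]. Apply Theorem 5.1(iii). $\square$

*Remark 5.5.* We have counted only products with $A$ and $A^*$, and make no claim that the centers are inexpensive to compute. When $a(C)\le1$, Theorem 5.1 determines the exponent but not the exact order. Our lower bounds also depend on the method being deterministic. Does (5.1) remain valid if randomized methods are admitted?
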